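\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\theenumi}{\alph{enumi}}

\title{Convergence of Particle Filters with Butterfly Interactions by a Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
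\maketitle

\begin{abstract}
Butterfly resampling lets a particle filter with $N$ particles run on $2^S$ processing elements which communicate only in pairs. Heine, Whiteley and Cemgil proved that its error in mean of any order is $O(\sqrt{S/N})$, uniformly in time under a mixing condition. Their proof combines moment inequalities for martingales, estimates for random quotients, and the stability theory of the non-linear filtering recursion.

We give a short, self-contained proof of the whole theorem. Whether the error exceeds a given level is a question about the sign of a linear statistic, and normalisation does not change signs. The fixed time bound thereby becomes one application of Hoeffding's inequality. The time uniform bound follows from the same inequality and Doeblin's contraction for a linear kernel. The argument also gives Gaussian tail bounds.
\end{abstract}

\section{Introduction}

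Resampling keeps a particle filter stable, but in its usual form it makes every particle depend on all the others, which is costly on a parallel computer. \citet{hwc18} replace it with $S$ stages, in each of which $2^S$ processing elements (PE) interact in pairs. Their main result, Theorem~1 of that paper, says that with $N$ particles in total the error in mean of order $r\geq1$ is at most a constant times $\sqrt{S/N}$,
\begin{enumerate}
\item at each fixed time, if the likelihoods are positive and bounded;
\item uniformly in time, if the model is also strongly mixing.
\end{enumerate}
In this paper we derive both statements, under the same assumptions, from one elementary inequality. No result from the literature on particle filters or filter stability is used.

\subsection{Particle filters with butterfly interactions}

Let $\pi_0$ be a probability measure and $f$ a Markov kernel on a measurable space $(\X,\cX)$. They describe the signal of a hidden Markov model. The observations are fixed and enter through their likelihood functions $g_0,g_1,\ldots$, and the prediction distributions are given by
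\begin{equation}\label{eq:filter}
\pi_{n+1}(\varphi):=\frac{\pi_n(g_nf(\varphi))}{\pi_n(g_n)},\qquad n\geq0.
\end{equation}
There are $m$ PEs holding $M$ particles each. We number the assumptions as in \citep{hwc18}.
\begin{assumption}\label{ass:NS}
$N=mM$ and $m=2^S$, where $M$ and $S$ are positive integers.
\end{assumption}
\begin{assumption}\label{ass:g}
Each $g_n$ is measurable, bounded and strictly positive.
\end{assumption}
\noindent
The interactions at stage $s$ are specified by the $N\times N$ matrix
\begin{equation}\label{eq:A}
A_s:=\Id_{2^{S-s}}\otimes\ones_{1/2}\otimes\Id_{2^{s-1}}\otimes\ones_{1/M},\qquad 1\leq s\leq S.
\end{equation}
Here $\otimes$ is the Kronecker product, $\Id_k$ is the $k\times k$ identity matrix, and $\ones_{1/k}$ is the $k\times k$ matrix with all entries $1/k$. Algorithm~\ref{alg:pf} approximates $\pi_n$ by
\[
\pi^N_n:=\frac1N\sum_{i=1}^N\delta_{\zeta^i_n}.
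\]

\begin{algorithm}[!ht]
\caption{Particle filter with augmented resampling}\label{alg:pf}
\begin{algorithmic}[1]
\State $\zeta^i_0\sim\pi_0$ for $1\leq i\leq N$ \label{line:init}
\For{$n\geq0$}
  \State $\xi^i_{n,0}\leftarrow\zeta^i_n$ and $V^i_{n,0}\leftarrow g_n(\zeta^i_n)$ for $1\leq i\leq N$
  \For{$s=1,\ldots,S$}
    \State $V^i_{n,s}\leftarrow\sum_{j=1}^NA_s^{ij}V^j_{n,s-1}$ for $1\leq i\leq N$
    \State $\xi^i_{n,s}\sim(V^i_{n,s})^{-1}\sum_{j=1}^NA_s^{ij}V^j_{n,s-1}\delta_{\xi^j_{n,s-1}}$ for $1\leq i\leq N$ \label{line:stage}
  \EndFor
  \State $\zeta^i_{n+1}\sim f(\xi^i_{n,S},\,\cdot\,)$ for $1\leq i\leq N$ \label{line:mutate}
\EndFor
\end{algorithmic}
\end{algorithm}

We call one execution of line \ref{line:init}, \ref{line:stage} or \ref{line:mutate} a \emph{round}. The $N$ draws in a round are conditionally independent given all earlier rounds.

\subsection{Earlier proofs and the sign argument}

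The proof of \citet{hwc18} first bounds the errors of initialisation, resampling and mutation separately. For resampling it applies the Burkholder--Davis--Gundy inequality to a martingale that goes back to \citet{hwcg14}. Part (a) then follows by an induction in which the random denominator $\pi^N_n(g_n)$ is handled by a three-term decomposition. Part (b) needs a second local estimate, together with the telescoping sum and the stability bounds for the non-linear recursion \eqref{eq:filter}. These are imported from the proof of Theorem~7.4.4 in \citep{dm04}; see also \citep{dmg01}.

The closest later work is \citep{heine23}, on an island version of the algorithm. It treats the stages as additional time steps, and so extends the martingale for unnormalised particle measures \citep{dm04,wlh16} across the stages. Its time uniform bound again comes from a telescoping sum of quotients. Exponential bounds for standard particle filters are well known, see e.g.\ \citep{dgn05,dmr11}. Recent work has aimed at weaker mixing assumptions. \citet{dmg26} allow arbitrary local errors at the cost of a logarithmic factor, and \citet{dmgj26} obtain the rate $N^{-1/2}$ for time-homogeneous mean field models under Lyapunov conditions.

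Our proof never estimates a quotient. For any random variable $Z>0$,
\begin{equation}\label{eq:sign}
\{\pi^N_n(\varphi)>t\}=\{Z\,\pi^N_n(\varphi-t)>0\}.
\end{equation}
We take for $Z$ the product of the empirical normalising constants. If $\pi_n(\varphi)=0$, the statistic on the right is the final value of a martingale that starts below zero, and Hoeffding's inequality gives part (a). We need no lower bound on $Z$ and no concentration of $Z$.

For part (b) we run the same martingale over the last $k$ time steps only, where $k$ is fixed. This shows that an error larger than $t$ at time $n$ is unlikely unless there was an error larger than $2t$ at time $n-k$. A Gaussian tail bound at level $2t$ is much smaller than one at level $t$, so the bound reproduces itself with the same constants.

The ingredients are not new. Turning a question about a quotient into one about a sign is the device of \citet{geary30} and \citet{fieller54}. The martingale is of the kind used in the works above. Lemma~\ref{lem:weights} is contained in \citep{hwc18}, Lemma~\ref{lem:hoeffding} is a case of the inequality of \citet{hoeffding63} and \citet{azuma67}, and Lemma~\ref{lem:doeblin} is Doeblin's classical argument. Combining a finite time estimate with a contraction is also a familiar principle, see e.g.\ \citep{ss24}. Our contribution is to use \eqref{eq:sign} and the doubling of $t$ in place of all the non-linear analysis.

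Section~\ref{sec:resampling} proves the basic inequality, Section~\ref{sec:filter} deduces the theorem, and Section~\ref{sec:conclusions} discusses its scope and constants. The three lemmas take a few lines each and are proved in the appendices.

\subsection{Notations}

We write $\cB(\X)$ for the bounded measurable real functions on $\X$, $\|\cdot\|$ for the supremum norm, and
\[
\cB_1(\X):=\{\varphi\in\cB(\X):\|\varphi\|\leq1\},\qquad
\cC_n:=\{\varphi\in\cB_1(\X):\pi_n(\varphi)=0\}.
\]
As usual, $\mu(\varphi):=\int\varphi\,\ud\mu$ and $f(\varphi)(x):=\int f(x,\ud y)\varphi(y)$.

Multiplying $g_n$ by a positive constant changes neither the prediction distributions, nor the law of the particles, nor any of our assumptions. We therefore suppose throughout that
\[
\pi_n(g_n)=1,\qquad n\geq0.
\]
For $0\leq p\leq n$ we define
\[
Q_n(\varphi):=g_nf(\varphi),\qquad Q_{p,n}:=Q_p\cdots Q_{n-1},\qquad K_{p,n}:=\prod_{q=p}^{n-1}\|g_q\|,
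\]
where $Q_{n,n}$ is the identity and empty products equal $1$. Then
\begin{equation}\label{eq:Q}
\pi_p(Q_{p,n}(\varphi))=\pi_n(\varphi),\qquad\|Q_{p,n}(\varphi)\|\leq K_{p,n}\|\varphi\|.
\end{equation}

\section{Augmented resampling and changes of sign}\label{sec:resampling}

All that we need to know about the particles is that a statistic which is predicted to be negative is unlikely to turn out positive.

\begin{proposition}\label{prop:sign}
Assume \eqref{ass:NS} and \eqref{ass:g}. Let $0\leq p\leq n$ and $b,t>0$, let $\psi\in\cB(\X)$ satisfy $\|\psi\|\leq b$, and put
\[
\beta:=\exp\left(-\frac{Nt^2}{4(n-p+1)b^2K_{p,n}^2S}\right).
\]
\begin{enumerate}
\item\label{it:window} We have $\P\big(\pi^N_n(\psi)>0,\ \pi^N_p(Q_{p,n}(\psi))\leq-t\big)\leq\beta$.
\item\label{it:start} If $p=0$ and $\pi_n(\psi)\leq-t$, then $\P\big(\pi^N_n(\psi)>0\big)\leq\beta$.
\end{enumerate}
\end{proposition}

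\subsection{Properties of weights and rounds}

The butterfly structure enters only through the first of the next two lemmas. Both are proved in Appendix~\ref{app:resampling}.

\begin{lemma}\label{lem:weights}
Assume \eqref{ass:NS} and \eqref{ass:g}. Each $A_s$ is doubly stochastic. The weights $V^i_{n,s}$ are functions of $(\zeta^1_n,\ldots,\zeta^N_n)$ with values in $(0,\|g_n\|]$, and $V^i_{n,S}=\pi^N_n(g_n)$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:hoeffding}
Let $(T_\ell,\cF_\ell)_{0\leq\ell\leq L}$ be a martingale, where $L\geq1$, and let $B>0$. Suppose that each $T_\ell$ with $\ell\geq1$ is the average of $N$ random variables which take values in $[-B,B]$ and are conditionally independent given $\cF_{\ell-1}$. Then
\[
\P(T_L-T_0\geq t)\leq\exp\left(-\frac{Nt^2}{2LB^2}\right),\qquad t>0.
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop:sign} by a single martingale}

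\begin{proof}[Proof of Proposition \ref{prop:sign}]
Put $\psi_q:=Q_{q,n}(\psi)$ and $Z_q:=\prod_{j=p}^{q-1}\pi^N_j(g_j)$, so that $0<Z_q\leq K_{p,q}$. For $p\leq q<n$ define
\begin{align*}
T_{q,s}&:=\frac1N\sum_{i=1}^NZ_qV^i_{q,s}\,f(\psi_{q+1})(\xi^i_{q,s}),\qquad0\leq s\leq S,\\
T_{q,S+1}&:=\frac1N\sum_{i=1}^NZ_qV^i_{q,S}\,\psi_{q+1}(\zeta^i_{q+1}).
\end{align*}
Since $V^i_{q,0}=g_q(\zeta^i_q)$ and $V^i_{q,S}=\pi^N_q(g_q)$,
\[
T_{q,0}=Z_q\pi^N_q(\psi_q),\qquad T_{q,S+1}=Z_{q+1}\pi^N_{q+1}(\psi_{q+1}).
\]
These variables therefore join into one sequence, with one step per round, which leads from $\pi^N_p(\psi_p)$ to $Z_n\pi^N_n(\psi)$.

The sequence is a martingale. Indeed, for $1\leq s\leq S$ the conditional mean of $T_{q,s}$ given the earlier rounds is, by line~\ref{line:stage} of Algorithm~\ref{alg:pf},
\[
\frac{Z_q}{N}\sum_{i=1}^N\sum_{j=1}^NA_s^{ij}V^j_{q,s-1}\,f(\psi_{q+1})(\xi^j_{q,s-1})=T_{q,s-1},
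\]
because the columns of $A_s$ sum to one. That of $T_{q,S+1}$ is $T_{q,S}$, by line~\ref{line:mutate}. In each round $Z_q$ and the weights are already known, so the $N$ summands are conditionally independent. They are bounded in absolute value by $K_{p,q}\|g_q\|K_{q+1,n}b=bK_{p,n}$.

The event in part (\ref{it:window}) is empty if $p=n$. Otherwise, since $Z_n>0$, it forces the martingale to rise by more than $t$ in $(n-p)(S+1)$ steps. For part (\ref{it:start}) we put the constant $\pi_0(\psi_0)=\pi_n(\psi)$ in front of the sequence, which adds the round on line~\ref{line:init}. The event $\pi^N_n(\psi)>0$ then forces a rise by more than $t$ in $n(S+1)+1$ steps. In both cases Lemma~\ref{lem:hoeffding} applies with $B=bK_{p,n}$ and $L\leq2(n-p+1)S$.
\end{proof}

\section{Particle filter with augmented resampling}\label{sec:filter}

We can now state the theorem of \citet{hwc18}. Its second part uses the following mixing condition.

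\begin{assumption}\label{ass:mix}
For some $\delta\geq1$ and $\epsilon\in(0,1)$, and for all $n\geq0$ and $x,y\in\X$,
\[
g_n(x)\leq\delta g_n(y)\qquad\text{and}\qquad f(x,\,\cdot\,)\geq\epsilon f(y,\,\cdot\,).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Assume \eqref{ass:NS} and \eqref{ass:g}, and let $r\geq1$.
\begin{enumerate}
\item For each $n\geq0$ there is a finite $C_{n,r}$, not depending on $N$ or $S$, such that
\[
\sup_{\varphi\in\cB_1(\X)}\E\left[\left|\pi^N_n(\varphi)-\pi_n(\varphi)\right|^r\right]^{\frac1r}\leq C_{n,r}\sqrt{\frac SN}.
\]
\item If \eqref{ass:mix} also holds, there is a finite $C_r$, depending only on $r$, $\delta$ and $\epsilon$, such that
\[
\sup_{n\geq0}\sup_{\varphi\in\cB_1(\X)}\E\left[\left|\pi^N_n(\varphi)-\pi_n(\varphi)\right|^r\right]^{\frac1r}\leq C_r\sqrt{\frac SN}.
\]
\end{enumerate}
\end{theorem}

\subsection{A preliminary result}

Under \eqref{ass:mix} the linear operator $Q_{p,n}$ shrinks centred functions but keeps the constant function $1$ away from zero. The proof is in Appendix~\ref{app:filter}.

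\begin{lemma}\label{lem:doeblin}
Assume \eqref{ass:g} and \eqref{ass:mix}, and put $c:=\epsilon/\delta$. For $0\leq p<n$ and $\varphi\in\cC_n$,
\[
K_{p,n}\leq\delta^{n-p},\qquad c\leq Q_{p,n}(1)\leq c^{-1},\qquad\|Q_{p,n}(\varphi)\|\leq c^{-1}(1-c)^{n-p-1}.
\]
\end{lemma}

\subsection{Convergence}

We obtain Theorem~\ref{thm:main} by integrating a bound on the tail probabilities
\[
P_n(t):=\sup_{\varphi\in\cC_n}\P\big(\pi^N_n(\varphi)>t\big),\qquad t>0.
\]

\begin{proposition}\label{prop:tail}
Assume \eqref{ass:NS} and \eqref{ass:g}. For all $n\geq0$ and $t>0$,
\begin{equation}\label{eq:tail}
P_n(t)\leq2\exp\left(-\frac{Nt^2}{\sigma^2S}\right)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item\label{it:fixed} $\sigma=4\sqrt{n+1}\,K_{0,n}$;
\item\label{it:uniform} \eqref{ass:mix} holds and $\sigma=8\sqrt{k+1}\,\delta^k/c$, where $c=\epsilon/\delta$ and $k$ is the least positive integer with $(1-c)^{k-1}\leq c^2/4$.
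\end{enumerate}
\end{proposition}

\begin{proof}
We may suppose that $t<1$, as $P_n(t)=0$ otherwise. Fix $\varphi\in\cC_n$ and put $\psi:=\varphi-t$. Then $\|\psi\|\leq2$, $\pi_n(\psi)=-t$, and $\pi^N_n(\varphi)>t$ if and only if $\pi^N_n(\psi)>0$. Case (\ref{it:fixed}) is thus Proposition~\ref{prop:sign}(\ref{it:start}) with $b=2$.

In case (\ref{it:uniform}), the times $n<k$ are covered by case (\ref{it:fixed}), because then $K_{0,n}\leq\delta^k$. Let $n\geq k$, and suppose inductively that \eqref{eq:tail} holds for all $t>0$ at time $p:=n-k$. By \eqref{eq:Q}, Lemma~\ref{lem:doeblin} and the choice of $k$,
\begin{equation}\label{eq:pullback}
\varphi':=\frac4c\,Q_{p,n}(\varphi)\in\cC_p\qquad\text{and}\qquad Q_{p,n}(\psi)\leq\frac c4\,\varphi'-ct.
\end{equation}
Hence either $\pi^N_p(\varphi')>2t$ or $\pi^N_p(Q_{p,n}(\psi))\leq-ct/2$. Write $y:=\exp(-Nt^2/(\sigma^2S))$. Proposition~\ref{prop:sign}(\ref{it:window}), with $b=2$ and with $ct/2$ in place of $t$, gives
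\[
P_n(t)\leq P_p(2t)+y\leq2y^4+y.
\]
If $y\leq1/2$, this is at most $2y$. If $y>1/2$, then $P_n(t)\leq2y$ holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\varphi\in\cB_1(\X)$, both functions $\pm(\varphi-\pi_n(\varphi))/2$ belong to $\cC_n$. By \eqref{eq:tail},
\[
\E\left[\left|\pi^N_n(\varphi)-\pi_n(\varphi)\right|^r\right]
\leq\int_0^\infty rt^{r-1}\,2P_n(t/2)\,\ud t
\leq4\,\Gamma\!\left(1+\frac r2\right)\left(\frac{4\sigma^2S}{N}\right)^{r/2}.
\]
Both parts follow with the constant $2\sigma(4\Gamma(1+r/2))^{1/r}$, where $\sigma$ is taken from the corresponding case of Proposition~\ref{prop:tail}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In this proof the factor $\sqrt S$ comes from counting rounds: there are $S+1$ per time step, and each adds a term of order $1/N$ to the variance bound in Hoeffding's inequality. The matrices were used only through Lemma~\ref{lem:weights}. The proof therefore covers any doubly stochastic $A_1,\ldots,A_S$ with $A_S\cdots A_1=\ones_{1/N}$, which is the class considered in \citep{hwcg14}. It includes the bootstrap particle filter, for which $S=1$ and $A_1=\ones_{1/N}$. We have not treated the separate results of \citep{hwc18} on the island algorithm.

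\begin{remark}\label{rem:constants}
The original theorem asserts only that the constants exist, but its proof gives a $C_r$ of order $\delta^2/\epsilon^3$ for fixed $r$. Ours is larger, mainly because of the factor $\delta^k$. Applying Proposition~\ref{prop:sign} one time step at a time removes this factor and gives
\[
C_r=34\,k\delta c^{-3}\big(4k\,\Gamma(1+r/2)\big)^{1/r}.
\]
Since $k\leq2+c^{-1}\log(4/c^2)$, this is bounded by a polynomial in $\delta/\epsilon$, although of higher degree than the original one. The calculation, which Theorem~\ref{thm:main} does not need, is in Appendix~\ref{app:constants}.
\end{remark}

\appendix

\section{Proofs for Section \ref{sec:resampling}}\label{app:resampling}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Write each index as $i=j+M\sum_{s=1}^Sa_s2^{s-1}$, with $1\leq j\leq M$ and $a_s\in\{0,1\}$. By \eqref{eq:A}, the matrix $A_s$ averages a vector uniformly over the coordinates $j$ and $a_s$ and leaves the others fixed. It is therefore symmetric and stochastic, and $A_S\cdots A_1$ averages over all coordinates. The claims about the weights follow, since $(V^i_{n,s})_i$ is the image of $(g_n(\zeta^i_n))_i$ under $A_s\cdots A_1$.
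\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hoeffding}]
If $|Y|\leq B$, the second derivative of $\lambda\mapsto\log\E[e^{\lambda Y}]$ is the variance of $Y$ under a tilted law, and so is at most $B^2$. Hence $\E[e^{\lambda(Y-\E[Y])}]\leq e^{\lambda^2B^2/2}$. Applying this conditionally to each of the $N$ variables, with $\lambda/N$ in place of $\lambda$, gives
\[
\E\big[e^{\lambda(T_\ell-T_{\ell-1})}\,\big|\,\cF_{\ell-1}\big]\leq e^{\lambda^2B^2/(2N)}.
\]
Thus $\E[e^{\lambda(T_L-T_0)}]\leq e^{L\lambda^2B^2/(2N)}$, and Markov's inequality with $\lambda=Nt/(LB^2)$ gives the claim.
\end{proof}

\section{Proofs for Section \ref{sec:filter}}\label{app:filter}

\begin{proof}[Proof of Lemma \ref{lem:doeblin}]
Since $\pi_q(g_q)=1$, \eqref{ass:mix} gives $\delta^{-1}\leq g_q\leq\delta$, and hence the first claim. Since $\pi_{q+1}$ is a mixture of the measures $f(y,\,\cdot\,)$, it also gives $\epsilon\pi_{q+1}\leq f(x,\,\cdot\,)\leq\epsilon^{-1}\pi_{q+1}$. Therefore
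\begin{equation}\label{eq:twosided}
c\,\pi_{q+1}(h)\leq Q_q(h)\leq c^{-1}\pi_{q+1}(h),\qquad0\leq h\in\cB(\X).
\end{equation}
Taking $q=p$ and $h=Q_{p+1,n}(1)$, for which $\pi_{p+1}(h)=1$, proves the second claim.

By \eqref{eq:twosided} the kernel $Q_q-c\pi_{q+1}$ is non-negative. So if $\pi_{q+1}(u)=0$, then
\[
|Q_q(u)|=|Q_q(u)-c\pi_{q+1}(u)|\leq Q_q(|u|)-c\pi_{q+1}(|u|),
\]
and integration gives $\pi_q(|Q_q(u)|)\leq(1-c)\pi_{q+1}(|u|)$. By \eqref{eq:Q} this applies to $u=Q_{q+1,n}(\varphi)$ for each $p<q<n$. Hence $h=|Q_{p+1,n}(\varphi)|$ satisfies $\pi_{p+1}(h)\leq(1-c)^{n-p-1}$. As $|Q_{p,n}(\varphi)|\leq Q_p(h)$, the third claim follows from \eqref{eq:twosided}.
\end{proof}

\section{Proofs for Section \ref{sec:conclusions}}\label{app:constants}

\begin{proof}[Proof of the bound in Remark \ref{rem:constants}]
Fix $\varphi\in\cC_n$ and $0<t<1$, and put $p:=\max(n-k,0)$, $\eta:=c^2t/(2k)$ and $\tau:=17k\delta/c^3$. Define $h_n:=\varphi-t$ and $h_q:=Q_q(h_{q+1})+\eta$ for $p\leq q<n$. By Lemma~\ref{lem:doeblin},
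\[
0\leq h_q-Q_{q,n}(\varphi-t)\leq k\eta/c=ct/2,\qquad\|h_q\|\leq3/c.
\]
Proposition~\ref{prop:sign}(\ref{it:window}), applied between times $q$ and $q+1$ with $b=3/c$ and with $\eta$ in place of $t$, gives
\[
\P\big(\pi^N_{q+1}(h_{q+1})>0\big)\leq\P\big(\pi^N_q(h_q)>0\big)+z,\qquad z:=\exp\left(-\frac{Nt^2}{\tau^2S}\right).
\]
If $n\geq k$, then $\P(\pi^N_p(h_p)>0)\leq P_p(2t)$ by \eqref{eq:pullback}. If $n<k$, then $\pi_0(h_0)=-t+n\eta\leq-\eta$, so $\P(\pi^N_0(h_0)>0)\leq z$ by Proposition~\ref{prop:sign}(\ref{it:start}) at time $0$.

Thus the non-increasing function $P:=\sup_nP_n$, which vanishes on $[1,\infty)$, satisfies $P(t)\leq P(2t)+kz$. The integral $J:=\int_0^\infty rt^{r-1}P(t)\,\ud t$ is at most $1$, and
\[
J\leq2^{-r}J+k\,\Gamma(1+r/2)\,(\tau^2S/N)^{r/2}.
\]
Hence $J\leq2k\,\Gamma(1+r/2)(\tau^2S/N)^{r/2}$. As in the proof of Theorem~\ref{thm:main}, the $r$th absolute moment of the error is at most $2^{r+1}J$, which gives the stated constant.
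\end{proof}

\end{document}
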